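\documentclass[conference,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\br{\mathbf{r}}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\Sin{S^{\mathrm{in}}}
\def\Sout{S^{\mathrm{out}}}
\DeclareMathOperator{\val}{val}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}

\title{The Gilbert--Varshamov Bound is Asymptotically Tight for $k$-wise
Almost-Balanced Codes\\ with Small Error and Large Enough $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary code is $(k,\e)$-balanced if the joint type of any $k$ codewords is
within statistical distance $\e$ of uniform. Equivalently, its columns form an
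$\e$-almost $k$-wise independent sample space. Let $\ell=\log\log(1/\e)$. We
prove that when $\e\to0$ and $k/(\ell\log^2\ell)\to\infty$, every such code with
$N\ge\e^{-\ell^2}$ words has length at least $(1-o(1))\,k\ln N/(2\e^2)$. Random
codes achieve this length when $\ln N\ge2^k$, so in this range of $k$ and $\e$
the Gilbert--Varshamov rate is optimal, including its leading constant. Earlier
lower bounds were smaller by a factor of order $\log(1/\e)$.

The condition on $k$ is close to necessary: a standard algebraic construction
violates the length bound at $N=\lceil\e^{-\ell^2}\rceil$ when
$k\le\ell-4\log\ell$.
\end{abstract}

\section{Introduction}

We study how large a binary code can be if every few of its words have to look
independent. Codewords are written as vectors in $\{\pm1\}^n$, and $\log$ has
base $2$. The \emph{joint type} of $c_1,\dots,c_k$ is the distribution of
$(c_1(\omega),\dots,c_k(\omega))$ for a uniformly random coordinate
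$\omega\in[n]$. A code of size $N\ge k$ is \emph{$(k,\e)$-balanced} if the joint
type of any $k$ distinct codewords is within statistical distance $\e$ of the
uniform distribution $U$. Writing $B_k(n,\e)$ for the largest size of such a
code, the asymptotic rate is
\[
R_k(\e)=\limsup_{n\to\infty}\frac{\log B_k(n,\e)}{n}.
\]

Up to a translation and a constant factor in $\e$, the case $k=2$ is that of
\emph{almost-balanced} codes, in which all distances lie in $(1/2\pm\e)n$. The
Gilbert--Varshamov (GV) bound gives such codes of rate about $2\e^2/\ln2$. The
upper bound of McEliece, Rodemich, Rumsey and Welch~\cite{MRRW}, obtained from
Delsarte's linear program~\cite{Delsarte}, has order $\e^2\log(1/\e)$. That
bound was recently improved~\cite{OpenAI,AG}, and Salmon~\cite{Salmon} has
determined the exact asymptotic value of the LP, but the logarithmic factor
remains. Guruswami and Riazanov~\cite{GR} examined whether the LP gains from
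the two-sided constraint on distances. Extending a theorem of
Samorodnitsky~\cite{Sam}, they showed that its value for almost-balanced codes
is still at least the average of the GV and first MRRW bounds. So this LP
cannot remove the factor $\log(1/\e)$ either.

The same gap appears for larger $k$. The $n$ columns of a $(k,\e)$-balanced
code form an \emph{$\e$-almost $k$-wise independent sample space} on $N$ bits,
a basic tool in derandomization~\cite{NN,AGHP}. A random code is
$(k,\e)$-balanced with positive probability once
$n\ge(k\ln N+2^k)/(2\e^2)$. This is the GV bound for the problem. For large
$N$, the best lower bound we know of is
\[
n=\Omega\!\left(\frac{k\log N}{\e^2\log(1/\e)}\right),
\]
see~\cite{AAKMRX,Alon,Bshouty}. It comes from the bound for pairs, applied to
products of codewords. The corresponding gap for the Johnson--Lindenstrauss
lemma was closed by Larsen and Nelson~\cite{LN}, who did so by choosing a
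different hard point set.

We show that a very small amount of balance beyond pairs closes the gap. Put
$\ell=\log\log(1/\e)$. There are two parts.

\begin{enumerate}
\item Let $\e\to0$ and $k/(\ell\log^2\ell)\to\infty$. We prove
(Theorem~\ref{thm:main}) that every $(k,\e)$-balanced code of size
$N\ge\e^{-\ell^2}$ has length $n\ge(1-o(1))\,k\ln N/(2\e^2)$. Consequently
\[
R_k(\e)=(1+o(1))\,\frac{2\e^2}{k\ln2},
\]
which is the GV rate. For these $k$ and $\e$, and for $\ln N\ge2^k$, this
determines the size of the smallest almost $k$-wise independent sample space up
to a factor $1+o(1)$.

\item The threshold for $k$ in the length bound is optimal up to a factor
$O(\log^2\ell)$. For $k\le\ell-4\log\ell$ and $N=\lceil\e^{-\ell^2}\rceil$, the
construction of~\cite{NN,AGHP} is shorter than the GV length by an unbounded
factor (Proposition~\ref{prop:small}).
\end{enumerate}
We obtain nothing new for constant $k$. In particular, the case $k=2$ stays
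open.

The proof avoids the barrier of~\cite{GR} by using the LP only at low degree.
There it loses almost nothing, and shows that moderately large correlations are
at least as frequent as in a random code. Statements of this kind go back to
Kalai and Linial~\cite{KL} and were applied to list decoding
in~\cite{ABL,Pol}. We then pack exponentially many of these correlations into a
few codewords by repeated doubling. This is the Cauchy--Schwarz argument of
K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST} and Erd\H{o}s~\cite{Erdos}, in a
form close to those of~\cite{CHPS,Szegedy}. The main difficulty is that many
correlations need not add up to a large statistical distance, since they could
all come from one small set of coordinates. To exclude this, we first pass to
sets of words on which mild conditioning hardly biases a typical coordinate. We
also arrange the doublings so that the resulting test is the exponential sum of
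a random banded quadratic form, which can be truncated at little cost.

\section{Joint types and the LP inequality}

A code is treated as an indexed family of vectors, so that restricting it to a
set of coordinates keeps its size. We write
$\langle v,v'\rangle=\E_\omega v(\omega)v'(\omega)$ and
$\|v\|^2=\langle v,v\rangle$.

\begin{fact}
\label{fact:GV}
If $N\ge k$, $0<\e<1/2$ and $n\ge(k\ln N+2^k)/(2\e^2)$, then there is a
$(k,\e)$-balanced code of size $N$ and length $n$.
\end{fact}

Indeed, in a random code a given set of patterns of $k$ given words is too
frequent by more than $\e$ with probability at most $e^{-2n\e^2}$, by
Hoeffding's inequality. There are at most $N^k2^{2^k}$ such events.

An \emph{atom} is a nonempty set $x$ of codewords. We also regard it as the
vector $x(\omega)=\prod_{c\in x}c(\omega)$. A tuple of atoms is \emph{free} if
their indicator vectors in $\F_2^N$ are linearly independent. A surjective
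linear map preserves the uniform distribution, which gives the following.

\begin{fact}
\label{fact:free}
In a $(k,\rho)$-balanced code, let $x_1,\dots,x_q$ be a free tuple with
$\sum_i|x_i|\le k$. If $\E_U\psi=0$, then
$|\E_\omega\psi(x_1(\omega),\dots,x_q(\omega))|\le2\rho\|\psi\|_\infty$.
\end{fact}

\begin{fact}[{\cite[Ch.~15]{MS}}]
\label{fact:quad}
Let $Q$ be a polynomial of degree at most $2$ on $\F_2^j$, and let $M$ be the
alternating matrix whose $(s,t)$ entry is the coefficient of $y_sy_t$. Then
$|\sum_y(-1)^{Q(y)}|\le(2^j|\ker M|)^{1/2}$.
\end{fact}

As observed in~\cite{GR}, the LP for almost-balanced codes needs only even
polynomials. We use the simplest one, $t^{2m}$, and work on the sphere because
our vectors will have some zero entries. The resulting inequality is due to
Sidelnikov~\cite{Sid}. We need it in the form of a tail bound.

\begin{lem}
\label{lem:tail}
For every $\delta\in(0,1)$ there is $m_0$ such that the following holds for all
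integers $m_0\le m\le n$. Let $V,V'$ be independent and identically distributed
in $[-1,1]^n$, with $\sigma=\E\|V\|^2\ge1/2$. Then for some
$u\in[m/4,\ m\ln(24n/m)]$,
\[
\Pr\left[\langle V,V'\rangle^2\ge(1-\delta)\,\sigma^2\,\frac{2u}{n+2m}\right]
\ge e^{-u}.
\]
\end{lem}
\begin{IEEEproof}
Let $\Theta$ be a uniformly random unit vector. For every unit vector $v$,
\[
\E\langle\Theta,v\rangle^{2m}=\zeta:=\frac{(2m-1)!!}{n(n+2)\cdots(n+2m-2)}.
\]
So the tensor $\E\,\Theta^{\otimes2m}$ has squared norm $\zeta$, and its inner
product with $\E\,V^{\otimes2m}$ is $\zeta\,\E\|V\|^{2m}\ge\zeta\sigma^m$. By
Cauchy--Schwarz,
$\E\langle V,V'\rangle^{2m}=\|\E\,V^{\otimes2m}\|^2\ge\zeta\sigma^{2m}$.
Therefore $Z=(n+2m)\langle V,V'\rangle^2/(2\sigma^2)$ satisfies $Z\le6n$ and
\[
\E Z^m\ge2^{-m}(2m-1)!!\ge m!/(2\sqrt m).
\]
The variable $Z$ has the law of $z(X)$, where $X$ is exponential with mean $1$
and $z$ is nondecreasing. Then $\Pr[Z\ge z(u)]\ge e^{-u}$. If the lemma fails,
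then $z(u)<(1-\delta)u$ on the whole stated interval. Splitting according to
whether $X$ is below, inside or above the interval,
\[
\E Z^m\le(m/4)^m+(1-\delta)^mm!+(6n)^m\Big(\frac m{24n}\Big)^m
\le\big(2(e/4)^m+(1-\delta)^m\big)\,m!.
\]
For large $m$ the two estimates contradict each other.
\end{IEEEproof}

\section{Tight bound for $k$-wise almost-balanced codes}

Our main result is the following.

\begin{thm}
\label{thm:main}
For every $\gamma\in(0,1/2]$ there are $C$ and $\e_0>0$ with the following
property. Let $0<\e\le\e_0$, $\ell=\log\log(1/\e)$ and
$k\ge C\ell\log^2\ell$. Then every $(k,\e)$-balanced code of size
$N\ge\e^{-\ell^2}$ has length
\[
n\ge(1-\gamma)\,\frac{k\ln N}{2\e^2}.
\]
\end{thm}

For such $k$ and $\e$, the inequality $\ln N\ge2^k$ implies the hypothesis on
$N$, and makes the term $2^k$ in Fact~\ref{fact:GV} negligible. Hence the two
bounds match.

\begin{cor}
\label{cor:rate}
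Let $\e\to0$ and $k/(\ell\log^2\ell)\to\infty$. Uniformly over $\ln N\ge2^k$,
the least length of a $(k,\e)$-balanced code of size $N$ is
$(1+o(1))\,k\ln N/(2\e^2)$. In particular,
$R_k(\e)=(1+o(1))\,2\e^2/(k\ln2)$.
\end{cor}

To prove the theorem we have to find $k$ codewords and a test with values in
$[-1,1]$ whose average differs from its mean under $U$ by about
$\sqrt{2k\ln N/n}$. The next lemma gives this difference for a test that has
variance at most $1$ and is bounded by a large constant. Its proof occupies
Section~\ref{sec:test}. From now on, the constant in $O(\delta)$ is always
absolute.

\begin{lem}
\label{lem:main}
For every small enough $\delta>0$ there are $B,C_1,L_1\ge2$ with the following
property. Let $L\ge L_1$ and $\lambda=\log L$. Let $\cC$ be any code of size
$N$ and length $n$, put $\rho=\sqrt{2k\ln N/n}$, and suppose that
\[
C_1\lambda\log^2\lambda\le k\le L,\qquad \ln N\ge L\lambda^2/4,\qquad
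e^{-L}\le\rho\le1/L.
\]
Then there are distinct $c_1,\dots,c_k\in\cC$ and
$\phi:\{\pm1\}^k\to[-B,B]$ with $\E_U\phi=0$, $\E_U\phi^2\le1$ and
\[
\E_\omega\,\phi(c_1(\omega),\dots,c_k(\omega))\ge(1-O(\delta))\rho.
\]
\end{lem}

We add up many such tests with small weights, and freeze the sum at a pattern
once it comes close to $\pm1$. This resembles the stopped walks used for partial
coloring~\cite{LM}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta$ small in terms of $\gamma$, take $B,C_1$ from
Lemma~\ref{lem:main}, and let $C=6C_1B^2/\delta^3$. We assume throughout that
$\e$ is small in terms of $\delta$. Suppose that
$n<n^*=(1-\gamma)k\ln N/(2\e^2)$. After repeating every coordinate equally
often we may assume $n^*/2\le n\le n^*$, so that
\begin{equation}
\label{eq:tau}
\frac{2\e}{\sqrt{1-\gamma}}\le\tau:=\sqrt{\frac{2k\ln N}{n}}\le4\e.
\end{equation}

Let $L=\ln(k/\e)$ and $\lambda=\log L$. We claim that
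$k\ge\frac C2\lambda\log^2\lambda$ and $\ln N\ge L\lambda^2/3$. If $k\le1/\e$,
this follows from $L\le2\ln(1/\e)$ and $\lambda\le\ell+1$. If $k>1/\e$, then
$L\le2\ln k$. Moreover $k$ codewords show at least $2^{k-1}$ patterns, so
$2^{k-1}\le n\le n^*$ and $\ln N\ge2^k/k^3$. The claim follows in this case
too. In particular $N\ge2k$.

Put $k^*=\lceil2C_1\delta^{-1}\lambda\log^2\lambda\rceil\le L$ and
$\alpha=\sqrt{k^*/k}$. By the choice of $C$ we have $\alpha B\le\delta$.

We construct tests $\Phi_0=0,\Phi_1,\Phi_2,\dots$, each a function of the bits
of the codewords chosen so far. Let $D_t$ be the set of patterns on which
$|\Phi_{t-1}|\le1-\delta$, let $p_t=U(D_t)$, and let
$v_t=\alpha^2(p_1+\dots+p_t)$. We maintain that $\Phi_t$ uses at most $kv_t$
codewords and that
\begin{equation}
\label{eq:inv}
|\Phi_t|\le1,\qquad\E_U\Phi_t=0,\qquad\E_U\Phi_t^2\le v_t.
\end{equation}
Step $t$ is carried out as long as $v_{t-1}<(1-\delta)^3$. In that case
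$p_t>\delta$ by Chebyshev's inequality, and
$v_t\le(1-\delta)^3+\alpha^2\le1$.

Let $\Omega_t$ be the set of coordinates at which the chosen codewords show a
pattern from $D_t$. Since the code is balanced,
$|\Omega_t|/n=p_t\pm\e=(1\pm\delta)p_t$. Restrict the unused codewords, of
which there are at least $N/2$, to $\Omega_t$. We apply Lemma~\ref{lem:main} to
this code with $k_t=\lfloor p_tk^*\rfloor$ in place of $k$. Its parameter
$\rho$ equals $\rho_t=(1\pm O(\delta))\alpha\tau$, and
\[
e^{-L}=\e/k\le\rho_t\le8\e\sqrt{L/k}\le8\sqrt L\,e^{-L/2}\le1/L.
\]
The hypotheses on $k_t$ and on the size hold as well. We get a test $\phi_t$ on
$k_t$ new codewords, and set
\[
\Phi_t=\Phi_{t-1}+\alpha\,\mathbf 1_{D_t}\,\phi_t.
\]
Then~\eqref{eq:inv} is preserved, because $\alpha B\le\delta$ and $\phi_t$
depends only on new bits. Furthermore
\[
\E_\omega[\Phi_t-\Phi_{t-1}]\ge\alpha\,\frac{|\Omega_t|}n\,(1-O(\delta))\rho_t
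\ge(1-O(\delta))\,\alpha^2p_t\,\tau.
\]
Each step increases $v_t$ by at least $\alpha^2\delta$, so the process ends,
with $v_t\ge(1-\delta)^3$. The final test uses at most $k$ codewords and has
$\E_\omega\Phi_t\ge(1-O(\delta))\tau$. On the other hand,
$\E_\omega\Phi_t\le2\e$ by~\eqref{eq:inv} and Fact~\ref{fact:free}. For small
$\delta$ this contradicts~\eqref{eq:tau}.
\end{IEEEproof}

\section{A bounded test with optimal advantage}
\label{sec:test}

In this section we prove Lemma~\ref{lem:main}. If $\cC$ is not
$(k,\rho)$-balanced, some set $D$ of patterns of some $k$ codewords has
frequency above $U(D)+\rho$, and $\phi=2(\mathbf 1_D-U(D))$ is as required. So
\emph{we assume that $\cC$ is $(k,\rho)$-balanced}.

The constants $A,C_1,C_2,C_3$ below depend only on $\delta$. An integer
$b\ge\max(2/\delta^2,9A)$ is chosen after them, and $L_1$ is chosen last. Put
$H=\ln N$, $\eta=e^{-H/8}$ and $J=\lceil3\lambda\rceil$. For $1\le s\le J$ put
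\[
\Delta_s=\Big\lceil\log\frac{4s^2}\delta\Big\rceil,\qquad
h_s=\Big\lceil\frac k{As^2}\Big\rceil,\qquad H_s=\frac{h_sH}2.
\]
Note that $\Delta_s$ is nondecreasing, $H_s$ is nonincreasing, and
$\sum_s2^{-\Delta_s}\le\delta/2$. The series $\sum_s\Delta_s^2/s^2$ converges
and $J\Delta_J^2=O_\delta(\lambda\log^2\lambda)$, so we can choose $A$ and
$C_1$ such that
\begin{equation}
\label{eq:budget}
32\sum_{s\le J}\Delta_s^2h_s\le\delta k.
\end{equation}
For large $L$ the hypotheses of the lemma also give
\begin{equation}
\label{eq:eta}
3\le J\le k,\qquad e^{-H_s/4}\le\eta\le\rho\,16^{-k},\qquad
\binom N{h_s}\ge e^{H_s}.
\end{equation}

We first select sets of atoms whose mean vector is stable under conditioning.
All densities are taken with respect to the uniform distribution.

\begin{lem}
\label{lem:pool}
For each $1\le s\le J$ there is a set $P_s$ of at least $e^{3H_s/4}$ atoms of
size $h_s$ whose mean vector $\mu_s$ satisfies $\|\mu_s\|^2\le3\rho$, with the
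following property. If a distribution on $P_s$ has mean $\mu$ and density at
most $e^v$, where $0\le v\le H_s/2$, then
\[
\|\mu-\mu_s\|^2\le12\rho\,(v+2)/H_s.
\]
\end{lem}
\begin{IEEEproof}
Let $\beta=12\rho/H_s$. By Fact~\ref{fact:free}, distinct atoms of size $h_s$
have inner product at most $2\rho$. So every set $P$ of at least $1/\rho$ such
atoms has a mean $\mu_P$ with $\|\mu_P\|^2\le3\rho$. Among these sets let
$P=P_s$ maximize $\|\mu_P\|^2+\beta\ln|P|$. Comparison with the set of all
atoms of size $h_s$ gives $\ln|P|\ge H_s-3\rho/\beta=3H_s/4$.

Removing an atom $x$ from $P$ changes the mean by $-(x-\mu_P)/(|P|-1)$ and
lowers $\ln|P|$ by at most $1/(|P|-1)$. By maximality,
$-2\langle\mu_P,x-\mu_P\rangle\le\beta$ for every $x\in P$.

Let $q=\lfloor e^{-v}|P|\rfloor$. By~\eqref{eq:eta}, $q\ge1/\rho$ and
$\ln(|P|/q)\le v+1$. For every $q$-element set $P'\subseteq P$, maximality and
the previous inequality give
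\[
\|\mu_{P'}-\mu_P\|^2=\|\mu_{P'}\|^2-\|\mu_P\|^2
-2\langle\mu_P,\mu_{P'}-\mu_P\rangle\le\beta(v+1)+\beta.
\]
A distribution with all probabilities at most $1/q$ is a mixture of uniform
distributions on $q$-element sets, so the lemma follows by convexity.
\end{IEEEproof}

\smallskip
\noindent\textbf{The test.}
Let $\cE=\{(s,t):1\le s\le J,\ s<t\le s+\Delta_s\}$, and fix $0\le j\le J$. For
$0\le i\le j$, let $Y_i$ be the set of binary sequences $y=(y_1,y_2,\dots)$
supported on $\{i+1,\dots,j\}$. The \emph{slots} of stage $i$ are the elements
of
\[
S_i=\{(s,t,y_s,y_t):(s,t)\in\cE,\ y\in Y_i\},
\]
and $s$ is the \emph{class} of the slot. Thus $S_j\subseteq\dots\subseteq S_0$,
and $S_j$ has one slot for each pair in $\cE$, whatever the value of $j$.

For $i\ge1$, let $\Sin_i$ consist of the slots of $S_i$ with $i\in\{s,t\}$, and
let $\Sout_i=S_i\setminus\Sin_i$. There are at most $3\Delta_i$ slots in
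$\Sin_i$, all of class at most $i$. The set $S_{i-1}$ is obtained from $S_i$ by
adding a second copy of $\Sin_i$, in which $y_i=1$.

For $z\in\{\pm1\}^{S_0}$ and $y\in Y_0\cong\F_2^j$, write
\[
\prod_{(s,t)\in\cE}z_{(s,t,y_s,y_t)}=(-1)^{Q(y)}.
\]
Then $Q$ has degree at most $2$. Let $M$ be its matrix as in
Fact~\ref{fact:quad}. With $z$ uniformly distributed, define
\[
T_0=\mathbf 1\big[|\ker M|\le5/\delta\big]\cdot2^{-j/2}
\sum_{y\in Y_0}(-1)^{Q(y)},\qquad T_i=2^i\,\E\big[T_0\ \big|\ z|_{S_i}\big].
\]

\begin{lem}
\label{lem:T}
The functions $T_i:\{\pm1\}^{S_i}\to\R$ have the following properties.
\begin{enumerate}
\item[(a)] $\E T_0^2\le1$, and $\|T_i\|_\infty\le7(i+1)2^{i/2}/\delta$ for all
$i$.
\item[(b)] For $i\ge1$, exchanging the two copies of $\Sin_i$ leaves $T_{i-1}$
unchanged. The average of $T_{i-1}$ over the second copy is $T_i/2$, and its
average over both copies is $0$.
\item[(c)] $T_j=\kappa\prod_{e\in S_j}z_e$ for some
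$\kappa\ge(1-\delta)2^{j/2}$.
\end{enumerate}
\end{lem}

The proof is given at the end of the section.

\smallskip
\noindent\textbf{Configurations.}
Let $h_0=\lfloor(1-2\delta)k/b\rfloor$, let $P_0$ be the set of all atoms of
size $h_0$, and let $H_0=\ln|P_0|$. For large $L$,
\begin{equation}
\label{eq:H0}
(1-O(\delta))\,kH/b\le H_0\le kH/b,\qquad H_0\ge H/(2\delta).
\end{equation}
A \emph{configuration} of stage $i$ consists of two \emph{outer} atoms
$g,g'\in P_0$ and, for each slot of $S_i$, a tuple of $8\Delta_s$ atoms from
$P_s$, where $s$ is the class of the slot. There are at most $4\Delta_s$ slots
of class $s$, so by~\eqref{eq:budget} the atoms in the slots have total size at
most $\delta k$.

Atoms of $P_s$ may be biased at a coordinate $\omega$. We remove the bias by von
Neumann's method~\cite{vN}. Divide the atoms of a slot into two halves, each
made of $2\Delta_s$ ordered pairs. Let $\xi(\omega)$ be the first nonzero value
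of $(x(\omega)-x'(\omega))/2$ as $(x,x')$ runs over the pairs of the first
half, or $0$ if there is none. Define $\xi'(\omega)$ from the second half in
the same way. The \emph{output} of the slot at $\omega$ is
$\xi(\omega)\xi'(\omega)$ if this is nonzero, and an independent fair sign
otherwise. If the bits of the atoms at $\omega$ are independent and identically
distributed, the output is exactly uniform.

The \emph{value} of a configuration of stage $i$ is
\[
\val_i=\E\big[g(\omega)g'(\omega)\,T_i(\text{outputs at }\omega)\big],
\]
averaged over $\omega$ and the fair signs. A configuration is \emph{free} if the
tuple of all its atoms is free. By Fact~\ref{fact:free},
\begin{equation}
\label{eq:val}
|\val_i|\le2\rho\|T_i\|_\infty\quad\text{for free configurations.}
\end{equation}
A distribution on configurations is \emph{$u$-bounded} if it is supported on
free configurations and has density at most $e^u$. The next lemma passes from
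stage $i$ to stage $i-1$ with little loss of value.

\begin{lem}
\label{lem:double}
Let $1\le i\le j$, and let $\nu$ be a $u$-bounded distribution of stage $i$
with $3\le u\le H_i/4$. Then there is a $(2u+J)$-bounded distribution $\nu'$ of
stage $i-1$ with
\[
\E_{\nu'}\val_{i-1}\ge\E_\nu\val_i
-C_2\,\rho\,i^3\,2^{i/2}\big(u/H_i+2^{-J}\big).
\]
\end{lem}
\begin{IEEEproof}
Write a configuration as $(\br,\bx)$, where $\bx=(x_1,\dots,x_q)$ lists the
$q\le24\Delta_i^2=O_\delta(i)$ atoms in the slots of $\Sin_i$, and $\br$ lists
all the others. Sample $\br$ from its marginal under $\nu$, and then sample
$\bx,\bx'$ independently from $\nu(\cdot\mid\br)$. This defines a distribution
$\tilde\nu$ of stage $i-1$.

\smallskip
\noindent\textbf{Step 1: linearization.}
Fix $\br$ and $\omega$, and let $p$ be the conditional law of the outputs of
$\Sin_i$ at $\omega$. The outputs of the two copies have law
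\[
p\otimes p=p\otimes U+U\otimes p-U\otimes U+(p-U)\otimes(p-U).
\]
Integrate $T_{i-1}$ against this, with the outputs of $\Sout_i$ fixed. By
Lemma~\ref{lem:T}(b), the first two terms together give the integral of $T_i$
against $p$, and the third gives $0$. Hence
\begin{equation}
\label{eq:lin}
\E_{\tilde\nu}\val_{i-1}\ge\E_\nu\val_i
-\|T_{i-1}\|_\infty\,\E_{\br,\omega}\|p-U\|_1^2.
\end{equation}

\smallskip
\noindent\textbf{Step 2: the error term.}
For $l\le q$ let $\bw_l=(\br,x_1,\dots,x_{l-1})$ and
$d_l=\E[x_l\mid\bw_l]-\mu_s\in\R^n$, where $s\le i$ is the class of the slot
containing $x_l$. Replace $x_q,\dots,x_1$, in this order, by independent uniform
elements of their sets $P_s$. Replacing $x_l$ changes the law of the bits at
$\omega$ by at most $\E[\,|d_l(\omega)|\mid\br\,]$ in $\ell_1$. After all the
replacements the outputs have law $U$. By the triangle and Cauchy--Schwarz
inequalities,
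\begin{equation}
\label{eq:hybrid}
\E_{\br,\omega}\|p-U\|_1^2\le q\sum_{l\le q}\E\|d_l\|^2.
\end{equation}

Let $f$ denote the density of $\nu$, or of any of its marginals, so that
$f\le e^u$. Put $\Lambda_l=\max(0,-\ln f(\bw_l))$. Then
$\Pr[\Lambda_l>v]\le e^{-v}$ for $v\ge0$, and so $\E\Lambda_l\le1$. Given
$\bw_l$, the atom $x_l$ has density at most $e^{u+\Lambda_l}$. If
$\Lambda_l\le H_i/4$, then $u+\Lambda_l\le H_i/2\le H_s/2$ and
Lemma~\ref{lem:pool} applies. The opposite case has probability at most $\eta$,
and $\|d_l\|^2\le4$ always. Therefore
\begin{equation}
\label{eq:d}
\E\|d_l\|^2\le12\rho\,(u+3)/H_i+4\eta\le24\rho\,u/H_i+4\rho\,2^{-J}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: restoring boundedness.}
The tuple $(\br,\bx)$ is always free. Reveal the atoms of $\bx'$ one at a time.
Given the past, the law of $x'_l$ depends only on
$(\br,x'_1,\dots,x'_{l-1})$ and is the one considered in Step~2. So except with
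probability $\eta$, it gives every atom probability at most
$e^{H_i/2}/|P_s|\le\eta$. The span of the earlier atoms has at most $2^k$
elements. By~\eqref{eq:eta},
\[
\Pr\nolimits_{\tilde\nu}[\text{not free}]\le k(2^k+1)\eta\le\rho\,2^{-J}.
\]
Let $\cG$ be the event that the configuration is free and $f(\br)\ge2^{-J}$. It
fails with probability at most $2^{1-J}\le1/2$. Let $\nu'$ be $\tilde\nu$
conditioned on $\cG$. Its density is at most
\[
2f(\br,\bx)f(\br,\bx')/f(\br)\le2^{J+1}e^{2u}\le e^{2u+J}.
\]
By~\eqref{eq:val}, the conditioning changes the expected value by at most
\[
\|T_{i-1}\|_\infty\big(4\rho\Pr[\cG\text{ fails}]+\Pr[\text{not free}]\big)
\le9\rho\,2^{-J}\|T_{i-1}\|_\infty.
\]
Together with \eqref{eq:lin}--\eqref{eq:d} and Lemma~\ref{lem:T}(a), this gives
the stated bound.
\end{IEEEproof}

We can now start from the LP inequality and apply the doubling repeatedly.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:main}]
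\textbf{Base.} Take a uniformly random configuration with one slot for each pair
in $\cE$. Let $V=g\prod\xi$ and $V'=g'\prod\xi'$, where the products run over
the slots. These vectors are independent and identically distributed. For a slot
of class $s$, convexity gives
\[
\Pr[\xi(\omega)=0]=\Big(\frac{1+\mu_s(\omega)^2}2\Big)^{2\Delta_s}
\le4^{-\Delta_s}+\mu_s(\omega)^2.
\]
Since $\rho\le1/L$, it follows that
$\E\|V\|^2\ge1-\sum_s\Delta_s4^{-\Delta_s}-3\rho J\Delta_J\ge1-\delta$.

Apply Lemma~\ref{lem:tail} with $m=\lfloor H/(30L)\rfloor\ge\lambda^2/240$. From
$n=2kH/\rho^2$ we get $m\le\delta n$ and
$24n/m\le2880L^2e^{2L}\le e^{3L}$. So the resulting $u$ satisfies
\[
(J+2)/\delta\le m/4\le u\le H/10.
\]
Reversing all the pairs in the first half of one slot negates $V$, so
$\langle V,V'\rangle$ is symmetric. Thus
$\langle V,V'\rangle\ge(1-O(\delta))\sqrt{2u/n}$ with probability at least
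$e^{-u}/2$. Each of $P_0,\dots,P_J$ has at least $e^{3H/8}$ elements, so the
configuration fails to be free with probability at most
$k2^ke^{-3H/8}\le e^{-u}/4$. Conditioning on the lower bound and on freeness
gives a $(u+2)$-bounded distribution $\nu$.

\smallskip
\noindent\textbf{Choice of $j$.}
Let $\bar u=u+2+J\le(1+\delta)u$ and $\theta=(1-\delta)H_0/\bar u$.
By~\eqref{eq:H0}, $1/\delta\le\theta\le4kH/m\le240L^2\le2^J$. Choose
$0\le j\le J$ with $2^{-j}\theta\in[1/\delta,2/\delta)$, and put
$a=\lfloor2^{-j}\theta\rfloor$ and $W=2^j\bar u$. Then
\begin{equation}
\label{eq:W}
(1-\delta)^2H_0\le aW\le(1-\delta)H_0.
\end{equation}
Regard $\nu$ as a distribution of stage $j$. By Lemma~\ref{lem:T}(c),
$\val_j=\kappa\langle V,V'\rangle$. Using \eqref{eq:H0} and~\eqref{eq:W},
\[
\E_\nu\val_j\ge(1-O(\delta))\sqrt{\frac{2W}n}
\ge(1-O(\delta))\,\frac\rho{\sqrt{ab}}.
\]

\smallskip
\noindent\textbf{Doubling.}
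Apply Lemma~\ref{lem:double} for $i=j,\dots,1$. The distribution of stage $i$
is $u_i$-bounded, where $u_i=2^{j-i}\bar u-J\le2^{-i}W$. The lemma is applicable
because $W\le kH/(ab)$ and $H_i\ge kH/(2Ai^2)$, whence
\[
\frac{u_i}{H_i}\le\frac{2A\,i^2\,2^{-i}}{ab}\le\frac14.
\]
Since $\sum_ii^52^{-i/2}$ converges, the total loss of value is at most
$C_3\,\rho\,\big(1/(ab)+J^42^{-J/2}\big)$, where $C_3$ does not depend on $b$.
For $b\ge(C_3/\delta)^2$ and large $L$, this is at most
$2\delta\rho/\sqrt{ab}$. We arrive at a $W$-bounded distribution of stage $0$
with expected value at least $(1-O(\delta))\rho/\sqrt{ab}$.

By~\eqref{eq:val}, $\val_0\le14\rho/\delta$ on its support. So with probability
$\Omega_\delta(1)$ the value is at least $1-\delta$ times its expectation. This
gives a set $\cG_0$ of free configurations, of relative size
$\Omega_\delta(e^{-W})$, on which
\begin{equation}
\label{eq:good}
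\val_0\ge(1-O(\delta))\,\rho/\sqrt{ab}.
\end{equation}

\smallskip
\noindent\textbf{The outer atoms.}
We replace $g$ by $a$ atoms and then $g'$ by $b$ atoms. As
$a\le2/\delta\le\delta b$, the total size of all the atoms will be at most
$\delta k+(a+b)h_0\le k$.

Fix everything except $g$, and let $d$ be the fraction of $g\in P_0$ that
complete it to an element of $\cG_0$. Choose $g_1,\dots,g_a$ among these, each
outside the span of all the atoms already present. The tuples obtained in this
way form a fraction at least $(d-2^ke^{-H_0})_+^a$ of $P_0^a$. Now
$e^{\delta H_0}\ge e^{H/2}$ exceeds $2^k$ by an arbitrarily large factor when
$L$ is large. So by Jensen's inequality and~\eqref{eq:W}, the set of enlarged
configurations has relative size
\[
\Omega_\delta(e^{-aW})\ge\Omega_\delta(e^{-(1-\delta)H_0})>2^ke^{-H_0}.
\]
Hence we can fix everything except $g'$ so that more than $2^k$ choices of $g'$
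remain. Pick $g'_1,\dots,g'_b$ among them, again avoiding the span each time. We
obtain a free tuple, consisting of $g_1,\dots,g_a$, $g'_1,\dots,g'_b$ and the
atoms in the slots, such that~\eqref{eq:good} holds for each of the $ab$ pairs
$(g_l,g'_{l'})$.

Let $\overline T_0$ be $T_0(\text{outputs})$ averaged over the fair signs, and
define
\[
\phi=\frac{g_1+\dots+g_a}{\sqrt a}\cdot\frac{g'_1+\dots+g'_b}{\sqrt b}
\cdot\overline T_0.
\]
This is a function of the bits of at most $k$ codewords, and we add arbitrary
codewords to reach $k$. Under $U$ the atoms are independent fair signs, so
$\E_U\phi=0$ and $\E_U\phi^2\le\E T_0^2\le1$. Also
$|\phi|\le7\sqrt{ab}/\delta\le B:=7b/\delta$. Finally, summing~\eqref{eq:good}
over the $ab$ pairs gives $\E_\omega\phi\ge(1-O(\delta))\rho$.
\end{IEEEproof}

It remains to establish the properties of the test.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:T}]
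(a) As functions of $z$, the signs $(-1)^{Q(y)}$ are distinct characters, so
$\E T_0^2\le1$. Fact~\ref{fact:quad} gives $|T_0|\le\sqrt{5/\delta}$.

Let $i\ge1$. For $s\le i$, negating $z$ on all slots of the form
$(s,s+1,1,\cdot)$ adds $y_s$ to $Q$. It changes neither $M$ nor $z|_{S_i}$.
Averaging over the $2^i$ combinations of these changes,
\begin{equation}
\label{eq:Ti}
T_i=2^{i-j/2}\;\E\Big[\mathbf 1\big[|\ker M|\le5/\delta\big]
\sum_{y\in Y_i}(-1)^{Q(y)}\ \Big|\ z|_{S_i}\Big].
\end{equation}
Let $M'$ be the principal submatrix of $M$ on $\{i+1,\dots,j\}$. At most
$\Delta_i$ of the first $i$ rows of $M$ have a nonzero entry in these columns. A
vector of $\ker M'$, extended by zeros, lies in $\ker M$ as soon as it is
orthogonal to those rows. Hence $|\ker M'|\le2^{\Delta_i}|\ker M|$. Since
$2^{\Delta_i}\le8i^2/\delta$, Fact~\ref{fact:quad} gives
\[
|T_i|\le2^{i-j/2}\big(2^{j-i}\cdot40i^2/\delta^2\big)^{1/2}
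\le7i\,2^{i/2}/\delta.
\]

(b) Interchanging the labels $y_i=0$ and $y_i=1$ in all slots translates the
argument of $Q$, and so preserves $T_0$. On $S_{i-1}$ this operation exchanges
the two copies of $\Sin_i$. The average over the second copy is $T_i/2$ by the
definition of $T_i$. Negating all slots of the pair $(i,i+1)$ adds $1$ to $Q$,
so it negates $T_0$, and it does not touch $\Sout_i$. Hence the average over
both copies is $0$.

(c) For $(s,t)\in\cE$ with $t\le j$, the sign $(-1)^{M_{st}}$ is the product of
$z$ over the four slots of that pair. These entries are independent uniform
bits, also independent of $z|_{S_j}$, and all other entries above the diagonal
vanish. So~\eqref{eq:Ti} with $i=j$ gives the stated form, with
$\kappa=2^{j/2}\Pr[\,|\ker M|\le5/\delta\,]$. By Markov's inequality it suffices
to show $\E|\ker M|\le5$. We have
\[
\E|\ker M|=2^{-j}\sum_{y,y'\in\F_2^j}\E(-1)^{y^\top My'}.
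\]
A term equals $1$ if $y_sy'_t=y_ty'_s$ for all $(s,t)\in\cE$ with $t\le j$, and
$0$ otherwise. Give each $s\le j$ the color $(y_s,y'_s)\in\F_2^2$. The condition
says that indices which are adjacent in $\cE$ and have nonzero colors have the
same color. Thus $\E|\ker M|=\E\,3^{\mathrm{comp}(X)}$, where $X$ is a uniformly
random subset of $[j]$ and $\mathrm{comp}(X)$ is the number of components of the
graph that $\cE$ induces on $X$.

Let $E_s$ be the event that $s\in X$ and
$s+1,\dots,s+\Delta_s\in[j]\setminus X$. Then
$\mathrm{comp}(X)\le1+\sum_s\mathbf 1_{E_s}$ and
$\Pr[E_s]\le2^{-\Delta_s-1}$. In any collection of these events, either two are
incompatible or all depend on disjoint sets of indices. Therefore
\[
\E|\ker M|\le3\,\E\prod_s(1+2\cdot\mathbf 1_{E_s})
\le3\prod_s(1+2^{-\Delta_s})\le3e^{\delta/2}\le5. \IEEEQEDhereeqn
\]
\end{IEEEproof}

\section{Shorter codes for small $k$}

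Theorem~\ref{thm:main} does not hold for all $k$. This can be seen from the
construction of Naor and Naor~\cite{NN}, applied to a small-bias code as
in~\cite{AGHP}. We only work out the parameters.

\begin{prop}
\label{prop:small}
Let $\e$ be small, $\ell=\log\log(1/\e)$, $2\le k\le\ell-4\log\ell$ and
$N=\lceil\e^{-\ell^2}\rceil$. Then there is a $(k,\e)$-balanced code of size $N$
and length $O(1/\ell)\cdot k\ln N/\e^2$.
\end{prop}
\begin{IEEEproof}
Let $K=\lceil2k\ell^2\rceil$, and let $q$ be the least power of $2$ with
$q\ge2^{k/2}K/\e$. To each polynomial $f$ over $\F_q$ of degree less than $K$,
associate the word $((-1)^{\mathrm{Tr}(yf(x))})_{x,y\in\F_q}$. For $f\ne0$ the
average of this word is the fraction of $x\in\F_q$ that are roots of $f$, so it
lies between $0$ and $2^{-k/2}\e$.

Since $q^K\ge N^k$, we can greedily select $N$ polynomials of which any $k$ are
linearly independent over $\F_2$. By Parseval's identity and Cauchy--Schwarz,
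the joint type of any $k$ of the corresponding words is within distance $\e/2$
of uniform. The length is
$q^2=O(2^kk^2\ell^4/\e^2)=O(k\ell\,2^\ell/\e^2)$, while
$\ln N=\Theta(\ell^22^\ell)$.
\end{IEEEproof}

This example concerns codes of moderate size, and does not decide whether the
formula for $R_k(\e)$ in Corollary~\ref{cor:rate} extends to such $k$. The same
greedy selection shows, however, that a linear code of rate $R$ and bias
$\beta=2^{-k/2}\e$ gives $R_k(\e)\ge R/k$. So a bound $R_k(\e)=O(\e^2/k)$ for
some $k\le\ell-4\log\ell$ would imply $R=o(\beta^2\log(1/\beta))$. This would
improve the MRRW bound for linear almost-balanced codes by an unbounded factor.

\end{document}
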